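\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\T}{^{\top}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Proof}{\noindent\emph{Proof.} }
\newcommand{\QED}{\hfill\textsc{qed}\par\medskip}

\title{\bf Some limits to the flexibility of the\\ unified skew-normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
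The unified skew-normal (SUN) distributions are log-concave, and they become more
flexible as their number $m$ of latent variables grows. We examine how much these
variables can achieve in dimension $d\ge2$. For every convex body, the least $L^1$ error
in approximating its indicator function by a multiple of a SUN density is asymptotically
equal, as $m\to\infty$, to the error of the best polytope with at most $m$ facets. Over
all log-concave densities, the worst-case error has exact order $m^{-2/(d-1)}$ for each
fixed $d\ge3$, both in Kullback--Leibler divergence and in squared Hellinger distance;
for $d=2$ this holds up to a factor $\log^3 m$. The lower bounds follow from a
refinement of log-concavity: every SUN density is a mixture of normal densities
truncated to polyhedra with at most $m$ facets, all having the same logarithmic gradient
at a prescribed point.
\end{abstract}

\section{The unified skew-normal distribution as an approximating family}

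\subsection{Background, related work and an open problem}

A flexible parametric family is often used in place of a distribution which does not
belong to it. One then wants to know which shapes the family can reproduce, and how large
its members must be for a given accuracy. We consider this question for the unified
skew-normal family $\mathrm{SUN}_{d,m}$ of Arellano-Valle and Azzalini (2006), which is
essentially the closed skew-normal family of Gonz\'alez-Far\'ias et al.\ (2004). Its
members arise by observing $d$ components of a normal vector, given that $m$ further
components exceed fixed thresholds. They occur as exact posterior distributions in probit
regression (Durante, 2019) and as variational approximations to other posterior
distributions (Tan and Chen, 2023). The number $m$ of latent variables governs their
computational cost, since the density involves an $m$-dimensional normal integral.

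Our starting point is given by two results of Arellano-Valle and Azzalini (2020). The
first is that every SUN distribution is log-concave. The second is that, if $Y=(Y_1,Y_2)$
is a SUN variable and $Y_1$ is conditioned to lie in an orthant, then $Y_2$ is still of
SUN type, with one more latent variable for each inequality. Can a latent variable do the
work of more than one inequality? And how many latent variables are needed to come close
to an arbitrary log-concave distribution?

There are two reasons to expect large savings. One is that the family has of the order of
$m^2$ parameters, whereas $m$ linear inequalities in $\R^d$ have of the order of $m$. The
other is that a SUN distribution is a marginal of a distribution supported on a
polyhedron, and a projection of a polyhedron can have far more facets than the polyhedron
itself. Ben-Tal and Nemirovski (2001) approximate the ball within $\varepsilon$ by a
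projection of a polytope with $O(d\log(1/\varepsilon))$ facets. Without projection, the
required number has order $\varepsilon^{-(d-1)/2}$; see Dudley (1974), Ludwig (1999) and,
for the present state of this subject, Gorodzha et al.\ (2026). Kwan et al.\ (2022) show
that projection yields a quadratic saving even for random polytopes inscribed in a sphere
of fixed dimension. Lower bounds for projections, such as those of Litvak et al.\ (2014),
concern specially constructed bodies, and they involve only the support of a marginal
distribution.

We show that these savings disappear when the density has to be approximated as well as
its support. Section~\ref{s:facets} starts from an exact mixture representation of the
SUN density (Proposition~\ref{p:mix}). From it we deduce that, for the uniform
distribution on \emph{every} convex body, a latent variable is asymptotically worth
exactly one facet (Proposition~\ref{p:body}). The same conclusion holds for marginals of
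uniform distributions on polytopes of any dimension. Section~\ref{s:lc} obtains the
worst-case rate of approximation over all log-concave densities, up to constants for each
$d\ge3$ and up to a logarithmic factor for $d=2$ (Proposition~\ref{p:rate}).

We know of no published lower bounds of this kind for the SUN family or for marginals of
polytopes. The closest statistical results concern the size of the log-concave class.
Kim and Samworth (2016) found that the shape of the support dominates its Hellinger
entropy in dimension three, and Gao and Wellner (2017) describe a related boundary effect
for convex functions. Our upper bound reflects the same effect. For $d=1$, approximation
by piecewise log-linear densities is treated by Mariucci et al.\ (2020).

The proof of the representation uses the conditioned Brownian motion of F\"ollmer (1985).
Its use for inequalities of Pr\'ekopa type goes back to Borell (2000) and Lehec (2013),
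and its linearization appears in Mikulincer and Shenfeld (2024). The idea of decomposing
a measure along a martingale is that of stochastic localization (Eldan, 2013). What we
add is that the linearized process gives an exact identity in which the number of linear
constraints is preserved.

\subsection{Notation and required facts about the SUN family}

Throughout, $d\ge2$ and $m\ge1$. Write $\varphi_h(\cdot\,;\Sigma)$ and
$\Phi_h(\cdot\,;\Sigma)$ for the density and the distribution function of
$\mathrm{N}_h(0,\Sigma)$, and $\Phi$ for $\Phi_1(\cdot\,;1)$. Inequalities between
vectors hold component-wise. The set $\cS_{d,m}$ of $\mathrm{SUN}_{d,m}$ densities
consists of the densities
\begin{equation}\label{e:sun}
  f(x)\propto\varphi_d(x-\xi;\Omega)\,\Phi_m(a+Bx;\Sigma),\qquad x\in\R^d,
\end{equation}
where $\Omega$ and $\Sigma$ are positive definite, and $\xi$, $a$ and the $m\times d$
matrix $B$ are arbitrary. The usual expression of the density is of this form. In the
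other direction, if $\omega$ and $D$ are the diagonal matrices of standard deviations of
$\Omega$ and $\Sigma+B\Omega B\T$, the usual parameters are
\[
  \Delta=\omega^{-1}\Omega B\T D^{-1},\qquad \tau=D^{-1}(a+B\xi),\qquad
  \Gamma=D^{-1}(\Sigma+B\Omega B\T)D^{-1}.
\]
The family is closed under non-singular affine transformations and under
marginalization, with no change in $m$ (Arellano-Valle and Azzalini, 2006).

We denote by $|x|$ and $|x|_\infty$ the Euclidean and the maximum norm, by $|E|$ the
volume of a set, and by $\Ball$ the unit ball of $\R^d$. A convex body $K$ is a compact
convex set with non-empty interior, and $u_K=1_K/|K|$ is its uniform density. The class
$\cP_m$ consists of the intersections of at most $m$ closed half-spaces of $\R^d$,
together with the empty set. We shall use the fact that, on convex bodies, the volume of
the symmetric difference and the Hausdorff distance define the same topology (Shephard
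and Webster, 1965). For densities $p$ and $f$, put
\[
  \He^2(p,f)=\int(\sqrt p-\sqrt f\,)^2,\qquad \KL(p,f)=\int p\log(p/f),
\]
so that $\He^2\le\KL$. The letters $c$ and $C$ denote positive constants which depend
only on $d$ and may change from one occurrence to the next.

\section{Latent variables and facets}\label{s:facets}

\subsection{A mixture representation}

Log-concavity of a smooth positive density $f$ means that, for every $x_0$, the ratio
\begin{equation}\label{e:ratio}
  f_{x_0}(x)=\frac{f(x)}{f(x_0)\exp\{\nabla\log f(x_0)\T(x-x_0)\}}
\end{equation}
does not exceed 1. For a SUN density this ratio can be described exactly.

\begin{proposition}[mixture representation]\label{p:mix}
Let $f\in\cS_{d,m}$ and $x_0\in\R^d$. There exist a random positive definite matrix $A$
and a random polyhedron $P\in\cP_m$, with $x_0$ in its interior, such that
\begin{equation}\label{e:mix}
  f_{x_0}(x)=\E\bigl\{e^{-Q(x)}\,1_P(x)\bigr\},\qquad
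  Q(x)=\tfrac12(x-x_0)\T A\,(x-x_0),
\end{equation}
for every $x\in\R^d$.
\end{proposition}

\Proof
Take $x_0=0$ and write $f$ as in \eqref{e:sun}. For $0\le t<1$ and $s\in\R^m$, let
\[
  Z_t(s)=\Phi_m\{s;(1-t)\Sigma\},\qquad L_t(s)=\log Z_t(s).
\]
The function $L_t$ is smooth and concave (Pr\'ekopa, 1973), and the heat equation for
$Z_t$ gives
\begin{equation}\label{e:heat}
  \partial_tL_t+\tfrac12\mathrm{tr}(\Sigma\,\nabla^2L_t)
  =-\tfrac12\,\nabla L_t\T\,\Sigma\,\nabla L_t .
\end{equation}
Let $(S_t)_{0\le t\le1}$ be a Brownian motion with variance matrix $\Sigma$, started at
$a$ and conditioned on the event $S_1>0$. Before conditioning, $Z_t(S_t)$ is the
probability of this event given the path up to time $t$. Hence, by Girsanov's theorem,
\[
  \mathrm{d}S_t=\Sigma g_t\dd t+\mathrm{d}W_t\quad(t<1),\qquad g_t=\nabla L_t(S_t),
\]
where $W$ is a Brownian motion with variance matrix $\Sigma$ under the conditional law.
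All expectations below refer to this law. Put $H_t=\nabla^2L_t(S_t)$ and define, path by
path,
\begin{equation}\label{e:ode}
  \frac{\mathrm{d}M_t}{\mathrm{d}t}=\Sigma H_tM_t,\quad M_0=B,\qquad
  A_t=\int_0^tM_r\T H_r\Sigma H_rM_r\dd r .
\end{equation}
On a compact subset of the open positive orthant, $1-Z_t$ and its first two spatial
derivatives tend uniformly to 0 as $t\to1$, since they are integrals of a shrinking
Gaussian kernel, or of its derivatives, over a set at positive distance from its centre.
As $S_t\to S_1>0$, it follows that $H_t\to0$. Therefore the solutions of \eqref{e:ode}
have finite limits $M_1$ and $A_1$, and $A_1$ is positive semidefinite.

Fix $x$ and consider
\[
  k_t(x)=\exp\bigl\{L_t(S_t+M_tx)-L_t(S_t)-g_t\T M_tx-\tfrac12x\T A_tx\bigr\}.
\]
Concavity of $L_t$ gives $0<k_t(x)\le1$. The initial value is not random, and
\begin{equation}\label{e:k0}
  f_0(x)=\exp(-\tfrac12x\T\Omega^{-1}x)\,k_0(x).
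\end{equation}
We claim that $k_t(x)$ is a martingale. Write $g=g_t$, $\tilde g=\nabla L_t(S_t+M_tx)$
and $v=H_tM_tx$, so that $S_t+M_tx$ has drift $\Sigma(g+v)$. By It\^o's formula and the
gradient of \eqref{e:heat}, we have $\mathrm{d}g_t=H_t\dd W_t$. Together with
\eqref{e:heat} and \eqref{e:ode}, this gives
\begin{align*}
  \mathrm{d}L_t(S_t+M_tx)&=\tilde g\T\mathrm{d}W_t
     +\{\tilde g\T\Sigma(g+v)-\tfrac12\tilde g\T\Sigma\tilde g\}\dd t,\\
  \mathrm{d}L_t(S_t)&=g\T\mathrm{d}W_t+\tfrac12g\T\Sigma g\dd t,\\
  \mathrm{d}(g_t\T M_tx)&=v\T\mathrm{d}W_t+g\T\Sigma v\dd t,\\
  \mathrm{d}(\tfrac12x\T A_tx)&=\tfrac12v\T\Sigma v\dd t .
\end{align*}
Subtracting the last three lines from the first, and setting $w=\tilde g-g-v$, we obtain
\[
  \mathrm{d}\log k_t(x)=w\T\mathrm{d}W_t-\tfrac12w\T\Sigma w\dd t .
\]
Thus $k_t(x)$ is a local martingale on $[0,1)$. Being bounded, it is a martingale, and it
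has a limit $k_1(x)$ with expected value $k_0(x)$.

Define $P=\{x:S_1+M_1x\ge0\}$, which belongs to $\cP_m$, and its open subset
$P^\circ=\{x:S_1+M_1x>0\}$, which contains 0. As $t\to1$, we have $L_t(S_t)\to0$ and
$g_t\to0$, while $Z_t(S_t+M_tx)$ never exceeds 1, tends to 1 if $x\in P^\circ$, and tends
to 0 if $x\notin P$. Hence, with $q(x)=\frac12x\T A_1x$,
\[
  e^{-q(x)}1_{P^\circ}(x)\le k_1(x)\le e^{-q(x)}1_P(x).
\]
For $0<r<1$ we have $rP\subset P^\circ$ and $q(rx)\le q(x)$. Taking expectations,
\[
  k_0(x)\le\E\{e^{-q(x)}1_P(x)\}\le k_0(rx).
\]
Let $r\to1$ and use \eqref{e:k0} to obtain \eqref{e:mix} with $A=\Omega^{-1}+A_1$.
\QED

After multiplication by the denominator of \eqref{e:ratio}, formula \eqref{e:mix}
expresses $f$ as a mixture of truncated normal densities, each of which has logarithmic
gradient $\nabla\log f(x_0)$ at $x_0$. This common gradient is what makes the formula
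useful, since unrestricted normal mixtures can approximate any density.

\subsection{Uniform distributions on convex bodies}

For a convex body $K\subset\R^d$, we compare the two errors
\[
  \delta_m(K)=\inf_{P\in\cP_m}\frac{|P\triangle K|}{|K|},\qquad
  \varepsilon_m(K)=\inf_{f\in\cS_{d,m},\ \lambda>0}\int|\lambda f-u_K| .
\]
The factor $\lambda$ puts them on the same footing, since $1_P/|K|$ need not integrate
to 1. As $|\lambda-1|\le\int|\lambda f-u_K|$, the total variation distance from $u_K$ to
$\cS_{d,m}$, namely $\inf_f\frac12\int|f-u_K|$, lies between $\varepsilon_m(K)/2$ and
$\varepsilon_m(K)$.

\begin{proposition}[one facet for each latent variable]\label{p:body}
Let $K\subset\R^d$ be a convex body, $d\ge2$. For every $m\ge1$,
\begin{equation}\label{e:finite}
  \min\Bigl\{\frac{\delta_m(K)}{33\,d},\ \frac1{960\,d^3}\Bigr\}
  \le\varepsilon_m(K)\le\delta_m(K).
\end{equation}
Moreover, with $K$ fixed,
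\begin{equation}\label{e:asym}
  \varepsilon_m(K)=\{1-o(1)\}\,\delta_m(K)\qquad\text{as }m\to\infty .
\end{equation}
\end{proposition}

A preliminary step is to show that the Gaussian factor in \eqref{e:mix} is nearly
constant whenever a component of the mixture is close to $1_K$. Here and in the
subsequent proof we use the inequality $(1-1/d)^d\ge1/4$.

\begin{lemma}\label{l:flat}
Let $|K|=1$, let $P$ be a closed convex set, and let $Q$ be a quadratic form as in
\eqref{e:mix}. If $\int|e^{-Q}1_P-1_K|\le\eta$, where $0<\eta\le1/(80d^2)$, then
$Q\le80d^2\eta$ on $P$. Consequently, at every point of $\R^d$,
\begin{equation}\label{e:flat}
  |1_P-1_K|\le\exp(80d^2\eta)\,|e^{-Q}1_P-1_K| .
\end{equation}
\end{lemma}

\Proof
Let $K'=\{x\in K\cap P:Q(x)\le20\eta\}$. On $K\setminus K'$ the integrand is at least
$1-e^{-20\eta}\ge16\eta$, so $|K\setminus K'|\le1/16$. If the assertion fails, the
convex set $P$ contains a point $z$ with $Q(z)=80d^2\eta\le1$. The set
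\[
  K''=d^{-1}z+(1-d^{-1})K'
\]
is contained in $P$ and has volume at least $15/64$. On $K''$ we have $Q\le1$ by
convexity. Since $\sqrt{Q(x)}$ is a norm of $x-x_0$, we also have
\[
  \sqrt Q\ge2\sqrt{20\eta}-(1-d^{-1})\sqrt{20\eta}>\sqrt{20\eta}\qquad\text{on }K''.
\]
Thus $K''$ is disjoint from $K'$, and $|K''\cap K|\le1/16$. On $K''\setminus K$ the
integrand is at least $1/e$, so $|K''\setminus K|\le e\eta$. This is impossible, because
$1/16+e\eta<15/64$.
\QED

\noindent\emph{Proof of Proposition~\ref{p:body}.}
By affine invariance, take $|K|=1$. The upper bound in \eqref{e:finite} follows from
Lemma~\ref{l:limits}(a) in the appendix; polyhedra of volume zero are matched by letting
$\lambda\to0$, and those of infinite volume can be ignored.

For the lower bounds, suppose that $h=\lambda f$ satisfies
$\int|h-1_K|\le\varepsilon\le1/(960d^3)$. Let $x_0$ be the mode of $h$ and put
$\mu=h(x_0)$. The set $K_1=\{x\in K:h(x)\ge1-2\varepsilon\}$ has volume at least $1/2$.
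By log-concavity, $h\ge\mu^{1/d}(1-2\varepsilon)$ on $d^{-1}x_0+(1-d^{-1})K_1$, a set of
volume at least $1/8$. Hence $\mu^{1/d}(1-2\varepsilon)\le1+8\varepsilon$, and
\begin{equation}\label{e:mu}
  1-2\varepsilon\le\mu\le1+11d\varepsilon .
\end{equation}
Apply Proposition~\ref{p:mix} at $x_0$, where the gradient vanishes. It gives
$h/\mu=\E\{\psi\}$, where $\psi=e^{-Q}1_P$. Since $0\le\psi\le1$, the difference
$\psi-1_K$ is always non-positive on $K$ and non-negative outside $K$. Therefore, for
every Borel set $\Lambda$,
\begin{equation}\label{e:local}
  \E\int_\Lambda|\psi-1_K|=\int_\Lambda|h/\mu-1_K|
  \le\frac{\varepsilon+11d\varepsilon\,|\Lambda\cap K|}{1-2\varepsilon},
\end{equation}
where we have used \eqref{e:mu}. For $\Lambda=\R^d$ the right side is at most
$\eta=12d\varepsilon$, and $\eta\le1/(80d^2)$. Some realization of $\psi$ then satisfies
the hypothesis of Lemma~\ref{l:flat}, and \eqref{e:flat} gives
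$\delta_m(K)\le e\eta\le33d\varepsilon$. This proves \eqref{e:finite}.

Now let $\varepsilon$ be so small that $\sqrt\eta\le1/(80d^2)$. By Markov's inequality,
the event $\int|\psi-1_K|\le\sqrt\eta$ has probability at least $1-\sqrt\eta$. On this
event Lemma~\ref{l:flat} applies with $\sqrt\eta$ in place of $\eta$, so $P$ is a convex
body with $|P\triangle K|\le e\sqrt\eta$. Its Hausdorff distance from $K$ is then at
most a number $r$ which depends only on $K$ and $\varepsilon$, and which tends to 0 with
$\varepsilon$. It follows that $P\triangle K$ is contained in the non-random set
$\Lambda$ of points within distance $r$ of the boundary of $K$, and $|\Lambda|\to0$ as
$\varepsilon\to0$. Integrating \eqref{e:flat} over $\Lambda$ on this event, and using
\eqref{e:local}, we obtain
\[
  (1-\sqrt\eta\,)\,\delta_m(K)\le
  \exp(80d^2\sqrt\eta\,)\,\frac{1+11d|\Lambda|}{1-2\varepsilon}\;\varepsilon .
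\]
Thus $\delta_m(K)\le\{1+o(1)\}\varepsilon$ as $\varepsilon\to0$, uniformly in $m$. Since
$\varepsilon_m(K)\le\delta_m(K)\to0$, the choice $\varepsilon=(1+1/m)\varepsilon_m(K)$
proves \eqref{e:asym}; if $\varepsilon_m(K)=0$, both sides vanish by \eqref{e:finite}.
\QED

Known results on polytopes now transfer to the SUN family. For instance,
$m^{2/(d-1)}\delta_m(\Ball)$ has a finite positive limit (Ludwig, 1999), and
$m^{2/(d-1)}\varepsilon_m(\Ball)$ has the same limit. Inequality \eqref{e:finite} is
informative also when $d$ grows. For $d\ge4$ and $\delta\le1/3$, a polytope with
$|P\triangle\Ball|\le\delta|\Ball|$ has at least $(4\delta)^{-(d-1)/2}$ facets, by
formula (6) of Gorodzha et al.\ (2026). Taking $\delta=1/(4d^2)$, we see that for $d\ge4$
the accuracy $\varepsilon_m(\Ball)\le1/(1000d^3)$ requires $m\ge d^{\,d-1}$.

\subsection{Marginalization and selection}

The first part of the next statement is to be compared with the construction of Ben-Tal
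and Nemirovski (2001). The second part shows how far closure under conditioning can be
extended from orthants to convex bodies, when limits of SUN distributions are admitted.

\begin{corollary}
Let $K\subset\R^d$ be a convex body, $d\ge2$.
\begin{itemize}
\item[(a)] Let $g$ be a $d$-dimensional marginal density of the uniform distribution on
a full-dimensional polytope with at most $m$ facets in $\R^n$, for any $n\ge d$. Then
$\int|\lambda g-u_K|\ge\varepsilon_m(K)$ for all $\lambda>0$, so the lower bounds of
Proposition~\ref{p:body} apply to $g$.
\item[(b)] The density of $(Y_2\mid Y_1\in K)$ belongs to the $L^1$ closure of
$\cS_{d,m}$ for every non-singular normal vector $(Y_1,Y_2)$ in $\R^d\times\R^d$ if and
only if $K$ is a polytope with at most $m$ facets.
\end{itemize}
\end{corollary}

\Proof
For (a), the uniform density in $\R^n$ is an $L^1$ limit of members of $\cS_{n,m}$, by
Lemma~\ref{l:limits}(a). Their marginals belong to $\cS_{d,m}$ and converge to $g$.

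For (b), first let $K=\{y:\ell_i(y)\le0,\ i=1,\dots,m\}$ with affine $\ell_i$. Multiply
the normal density of $(Y_1,Y_2)$ by $\prod_i\Phi\{-n\ell_i(y_1)\}$ and normalize. This
gives members of $\cS_{2d,m}$ which converge in $L^1$, as $n\to\infty$, to the conditional
density of $(Y_1,Y_2)$; it remains to marginalize. Conversely, take
$Y_1\sim\mathrm{N}_d(0,nI_d)$ and $Y_2=Y_1+N/n$, with $N$ an independent standard normal
vector. The density of $(Y_2\mid Y_1\in K)$ tends to $u_K$ in $L^1$. Hence
$\varepsilon_m(K)=0$, and $\delta_m(K)=0$ by \eqref{e:finite}. So $K$ is a Hausdorff limit
of polytopes with at most $m$ facets. Passing to a subsequence along which their unit
normals and offsets converge shows that $K\in\cP_m$.
\QED

\section{General log-concave densities}\label{s:lc}

\subsection{The worst-case rate and its lower bound}

We now allow any log-concave target, and we measure the error by the divergences which
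are usual in likelihood theory. Define
\[
  \rho(m)=\begin{cases}m^{-2/(d-1)}&\text{if }d\ge3,\\
                       m^{-2}\log^3(m+1)&\text{if }d=2.\end{cases}
\]

\begin{proposition}[worst-case rate]\label{p:rate}
For each $d\ge2$ there are constants $c,C>0$ such that, for every $m\ge1$,
\begin{itemize}
\item[(i)] $\He^2(u_\Ball,f)\ge c\,m^{-2/(d-1)}$ for all $f\in\cS_{d,m}$;
\item[(ii)] $\inf_{f\in\cS_{d,m}}\KL(p,f)\le C\rho(m)$ for all log-concave densities $p$
on $\R^d$.
\end{itemize}
In particular, for $d\ge3$, both $\sup_p\inf_f\He^2(p,f)$ and $\sup_p\inf_f\KL(p,f)$ have
exact order $m^{-2/(d-1)}$.
\end{proposition}

Statement (i) does not follow from Proposition~\ref{p:body}, since the usual comparison
between the $L^1$ and the Hellinger distance would double the exponent. We use
Proposition~\ref{p:mix} again, to show that a SUN density cannot fall quickly across a
sphere.

\medskip\noindent\emph{Proof of (i).}
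Let $\sigma$ be the uniform probability measure on the unit sphere. With $f_0$ the ratio
\eqref{e:ratio} at the origin, put $R(r)=\int f_0(r\theta)\dd\sigma(\theta)$. For
$1/2\le r<r'\le2$, a component $\psi=e^{-Q}1_P$ of \eqref{e:mix} satisfies
\[
  \psi(r\theta)-\psi(r'\theta)\le e^{-r^2Q(\theta)}-e^{-r'^2Q(\theta)}
  +1\{r\theta\in P,\ r'\theta\notin P\}.
\]
Since $e^{-y}-e^{-sy}\le(s-1)ye^{-y}\le s-1$ for $y\ge0$ and $s\ge1$, the difference of
exponentials is at most $16(r'-r)$. The integral of the indicator is bounded in
Lemma~\ref{l:shell} of the appendix. Taking expectations,
\begin{equation}\label{e:edge}
  R(r)-R(r')\le C\,m^{1/(d-1)}\sqrt{r'-r}\,.
\end{equation}

Write $\varepsilon=\He^2(u_\Ball,f)$. There is an $\varepsilon_0>0$, depending only on
$d$, such that $\varepsilon\le\varepsilon_0$ implies
\begin{equation}\label{e:tangent}
  0.9\le|\Ball|\,f(0)\exp\{\nabla\log f(0)\T x\}\le1.1\qquad\text{for }|x|\le2 .
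\end{equation}
Indeed, log-concave densities which converge to $u_\Ball$ in distribution converge
uniformly on compact subsets of the open ball (Schuhmacher et al., 2011, Theorem~2.1).
By concavity, the gradients of their logarithms at 0 then tend to 0. We may also require
$100\cdot2^d\varepsilon_0\le1/2$. If $\varepsilon>\varepsilon_0$, then (i) holds with
$c=\varepsilon_0$.

Otherwise put $t=100\cdot2^d\varepsilon$. Writing $\He^2$ in polar coordinates, we find
$r\in(1-t,1)$ and $r'\in(1,1+t)$ such that
\[
  \int\Bigl(\sqrt{|\Ball|f(r\theta)}-1\Bigr)^2\dd\sigma(\theta)\le\frac{2^d\varepsilon}{t}
  =0.01,\qquad \int|\Ball|f(r'\theta)\dd\sigma(\theta)\le0.01 .
\]
The first inequality gives $\int|\Ball|f(r\theta)\dd\sigma(\theta)\ge0.81$. By
\eqref{e:tangent},
\[
  R(r)-R(r')\ge0.81/1.1-0.01/0.9>1/2 .
\]
Comparison with \eqref{e:edge} gives $t\ge c\,m^{-2/(d-1)}$, which proves (i).
\QED

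\subsection{A matching construction}

For the upper bound we replace $-\log p$ by a maximum of $m$ affine minorants. The
Kullback--Leibler divergence is quadratic in the resulting gap where this gap is small,
so relatively few minorants are needed away from the steep parts of $-\log p$. Their
allocation is carried out in Lemma~\ref{l:minorants} of the appendix.

\medskip\noindent\emph{Proof of (ii).}
By affine invariance, suppose that $p$ has mean 0 and variance matrix $I_d$, and take its
upper semicontinuous version. There are $\alpha,\beta>0$, depending only on $d$, such that
$p(x)\le e^{\beta-\alpha|x|}$ for all $x$ (Kim and Samworth, 2016; Theorem~5(a) in the
arXiv version). Thus $p=e^{\beta-V}$, where $V:\R^d\to[0,\infty]$ is convex and
$V(x)\ge\alpha|x|_\infty$. If $m<4d$, it is enough to take the standard normal density,
for which $\KL\le\beta+\frac d2\log(2\pi e)$. So let $m\ge4d$.

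For each integer $j\ge2$, apply Lemma~\ref{l:minorants} to $x\mapsto V(jx/\alpha)/j$ with
$k_j=\lfloor m/(2j^2)\rfloor$, and rescale the resulting functions to affine minorants of
$V$. Let $U$ be the maximum of all these minorants and of the $2d$ functions
$\pm\alpha x_i$. Their number is at most $2d+\sum_jk_j\le m$, and
$\alpha|x|_\infty\le U\le V$. Since $k_j+1\ge m/(2j^2)$,
\begin{equation}\label{e:level}
  \int_{|x|_\infty\le j/\alpha}\{\min(V,j)-U\}_+^2
  \le Cj^{d+2}\rho(k_j+1)\le Cj^{d+6}\rho(m).
\end{equation}
Put $\nu=\int e^{\beta-U}$, $g=e^{\beta-U}/\nu$ and $G=V-U\in[0,\infty]$. From
$\log\nu\le\nu-1$,
\[
  \KL(p,g)=\log\nu-\int pG\le\int e^{\beta-U}\{1-(1+G)e^{-G}\}
  \le\int e^{\beta-U}\min(G,1)^2,
\]
where $pG$ and $(1+G)e^{-G}$ are read as 0 when $G=\infty$. On the set where
$j-2\le U<j-1$, we have $|x|_\infty\le j/\alpha$ and $\min(G,1)\le\min(V,j)-U$. Summing
\eqref{e:level} over these sets gives
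\[
  \KL(p,g)\le C\rho(m)\sum_{j\ge2}e^{-j}j^{d+6}\le C\rho(m).
\]
Lemma~\ref{l:limits}(b) allows us to replace $g$ by a SUN density.
\QED

Thus, for $d\ge3$, the number of latent variables needed to bring every log-concave
density within Kullback--Leibler divergence $\varepsilon$ of the SUN family has exact
order $\varepsilon^{-(d-1)/2}$ as $\varepsilon\to0$. The construction uses only
equicorrelated matrices $\Sigma$ in \eqref{e:sun}, so the remaining correlation
parameters do not improve the worst-case rate. We have not settled the logarithmic factor
for $d=2$, the case $d=1$, or the worst-case rate over all log-concave densities in total
variation.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{equation}{0}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\section{Appendix}

\subsection{On limits of SUN densities}

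\begin{lemma}\label{l:limits}
Let $U=\max(\ell_1,\dots,\ell_m)$, where the $\ell_i$ are affine functions on $\R^d$, not
necessarily distinct.
\begin{itemize}
\item[(a)] If the $\ell_i$ are non-constant and $P=\{U\le0\}$ is a convex body, then $u_P$
belongs to the $L^1$ closure of $\cS_{d,m}$.
\item[(b)] If $g\propto e^{-U}$ is a density and $p$ is a log-concave density, then
$\inf_{f\in\cS_{d,m}}\KL(p,f)\le\KL(p,g)$.
\end{itemize}
\end{lemma}

\Proof
For (a), the functions $e^{-|x|^2/(2n)}\prod_i\Phi\{-n\ell_i(x)\}$ have the form
\eqref{e:sun} and tend to $1_P$ almost everywhere. They are bounded by $1_P+\Phi(-U)$.
This bound is integrable, because a convex function with a bounded non-empty sublevel set
grows at least linearly.

For (b), let $N_0,\dots,N_m$ be independent standard normal variables, and put
\[
  J_n(y)=\int_y^\infty e^{-t-t^2/(2n)}\dd t,\qquad
  h_n(x)=e^{-|x|^2/(2n)}\,\E\,J_n\Bigl(\max_{1\le i\le m}\{\ell_i(x)+N_i/n\}\Bigr).
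\]
Since $J_n(y)$ is proportional to $\Prob(\sqrt n\,N_0-n\ge y)$, we have
\[
  h_n(x)\propto\varphi_d(x;nI_d)\,
  \Phi_m\bigl(-n1_m-\ell(x);\ n^{-2}I_m+n1_m1_m\T\bigr),
\]
where $\ell=(\ell_1,\dots,\ell_m)\T$ and $1_m$ is the vector of ones. This is of the form
\eqref{e:sun}. Let $N^*=\max_i|N_i|$. From $J_1(y)\le J_n(y)\le e^{-y}$ we obtain
\[
  e^{-|x|^2/2}\,\Prob(N^*\le1)\,J_1\{U(x)+1\}\le h_n(x)\le e^{-U(x)}\,\E\,e^{N^*}.
\]
Hence $|\log h_n(x)|$ is bounded by a multiple of $1+|x|^2$, uniformly in $n$. Also,
$h_n\to e^{-U}$ pointwise. Since $p$ has finite second moments, dominated convergence
gives $\int h_n\to\int e^{-U}$ and $\int p\log h_n\to-\int pU$. As $p$ has finite entropy,
$\KL(p,h_n/\int h_n)\to\KL(p,g)$.
\QED

\subsection{On the boundary of a polyhedron in a thin shell}

\begin{lemma}\label{l:shell}
If $P\in\cP_m$ contains 0 in its interior and $1/2\le r<r'\le2$, then
\[
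  \sigma\{\theta:r\theta\in P,\ r'\theta\notin P\}\le C\,m^{1/(d-1)}\sqrt{r'-r}\,.
\]
\end{lemma}

\Proof
Let $T=\{x:r\le|x|<r'\}$. Each direction in question is the radial projection of a point
of $T$ lying on a facet of $P\cap[-2,2]^d$ which is not contained in the boundary of the
cube. There are at most $m$ such facets, and their total area does not exceed the surface
area of the cube. Radial projection is 2-Lipschitz on $T$, so it suffices to bound the
area of these facets within $T$. In this proof, $|\cdot|$ denotes volume in the
appropriate dimension.

Let $F$ be one of the facets, let $D$ be its diameter, and let $F'$ be its
$(d-2)$-dimensional orthogonal projection along a diameter, with $|F'|=1$ if $d=2$. The
length of the chords parallel to this diameter is a concave function on $F'$ with maximum
$D$. Therefore $|F|\ge D|F'|/(d-1)$; also, $|F|\le D^{d-1}$. Any line meets $T$ in a set
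of length at most $2\sqrt{r'^2-r^2}\le4\sqrt{r'-r}$. Hence
\[
  |F\cap T|\le4\sqrt{r'-r}\;|F'|\le4(d-1)\sqrt{r'-r}\;|F|^{(d-2)/(d-1)}.
\]
Sum over the facets and apply H\"older's inequality.
\QED

\subsection{On affine minorants of a convex function}

The next argument adapts a device of Dudley (1974), who places a grid on the sum of a
boundary point and its normal vector. We use a separate grid for each order of magnitude
of the gradient.

\begin{lemma}\label{l:minorants}
Let $V:\R^d\to[0,\infty]$ be convex and not identically infinite, and let $I=[-1,1]^d$.
For every integer $k\ge0$ there are at most $k$ affine functions, each bounded above by
$V$ on $\R^d$, such that the maximum $U$ of these functions and 0 satisfies
\[
  \int_I\{\min(V,1)-U\}_+^2\le C\rho(k+1).
\]
\end{lemma}

\Proof
Fix an integer $n\ge1$ and put $V_n(x)=\inf_y\{V(y)+2^n|x-y|\}$. This function is convex
and $2^n$-Lipschitz, and $0\le V_n\le V$. If $x\in I$ and $V_n(x)<t\le\min\{V(x),1\}$, then
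$x$ lies outside the convex set $\{V<t\}\cap[-2,2]^d$ but within distance $2^{-n}$ of it.
By Steiner's formula, such points occupy a volume of at most $C2^{-n}$. Integration over
$t\in(0,1)$ gives
\begin{equation}\label{e:lip}
  \int_I\{\min(V,1)-V_n\}_+^2\le\int_I\{\min(V,1)-V_n\}_+\le C2^{-n}.
\end{equation}
All our minorants will be supporting affine functions of $V_n$. Let $x_*$ minimize $V_n$
on $I$. If $V_n(x_*)>1$, a suitable supporting function at $x_*$ exceeds 1 on $I$, and
this single function gives error zero. So assume $V_n(x_*)\le1$.

At each point $x$ of $E=\{x\in I:V_n(x)\le3\}$, choose a subgradient $b(x)$ of $V_n$. Split
$E$ into
\[
  E_0=\{|b|_\infty\le1\},\qquad E_l=\{2^{l-1}<|b|_\infty\le2^l\},\quad l=1,\dots,n .
\]
Along any line, the total variation of $V_n$ within $E$ is at most 6. Hence
$\int_E|b|_\infty\le C$, and
\begin{equation}\label{e:vol}
  |E_l|\le C2^{-l}.
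\end{equation}

We claim that, for $0<s\le1$, there are at most $C2^{l(d-1)/2}s^{-d/2}$ supporting
functions whose maximum is at least $V_n-s$ throughout $E_l$. For two points $x,x'$, with
values $v,v'$ of $V_n$ and subgradients $b,b'$, introduce the non-negative gaps
\[
  D=v-v'-(x-x')\T b',\qquad D'=v'-v-(x'-x)\T b .
\]
On $E_0$, put $z=x+b\in[-2,2]^d$. Then
\[
  D\le D+D'=(x-x')\T(b-b')\le\tfrac14|z-z'|^2 .
\]
For $l\ge1$, split $E_l$ into $2d$ parts, according to an index $i$ with
$|b_i|=|b|_\infty$ and the sign of $b_i$. On one part, put
$a=1/|b|_\infty\in[2^{-l},2^{1-l})$ and $q=ab$, so that $q_i$ is constant. Then
\[
  2^{-l}D\le a'D+aD'=\sum_{j\ne i}(x_j-x_j')(q_j-q_j')-(v-v')(a-a').
\]
Multiplying by $2^l$ and using $yy'\le(y+y')^2/4$ on each product, we again obtain
$D\le\frac14|z-z'|^2$, where now
\[
  z=\Bigl(2^{l/2}(x_j+q_j)_{j\ne i},\ v-2^la\Bigr)
  \in[-2^{1+l/2},2^{1+l/2}]^{d-1}\times[-2,3].
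\]
In both cases, divide the box containing $z$ into at most $C2^{l(d-1)/2}s^{-d/2}$ cells of
diameter at most $\sqrt s$. For each occupied cell, choose one point $x'$ whose image lies
in it, and take the supporting function at $x'$ with slope $b(x')$. This proves the claim.

Apply the claim with $s_l=2^{-\gamma(n-l)}$, where $\gamma=3/5$ if $d\ge3$ and
$\gamma=1/2$ if $d=2$. Let $U$ be the maximum of 0 and all the functions so obtained.
Their number is at most
\begin{equation}\label{e:count}
  C2^{n(d-1)/2}\sum_{l=0}^n2^{-(n-l)(d-1-\gamma d)/2},
\end{equation}
while \eqref{e:vol} gives
\begin{equation}\label{e:error}
  \int_E(V_n-U)^2\le C2^{-n}\sum_{l=0}^n2^{-(n-l)(2\gamma-1)}.
\end{equation}
The set $I\setminus E$ contributes nothing to the integral in the statement. Indeed, if
$x\in I\setminus E$, the segment from $x_*$ to $x$ contains a point $\bar x$ with
$V_n(\bar x)=3$. Since all $s_l\le1$, we have $U(\bar x)\ge2$, whereas $U(x_*)\le1$; by
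convexity, $U(x)\ge2$.

The two sums in \eqref{e:count} and \eqref{e:error} are bounded by a constant if $d\ge3$,
and they equal $n+1$ if $d=2$. Taking \eqref{e:lip} into account, we have obtained error
$C2^{-n}$ with $C2^{n(d-1)/2}$ functions if $d\ge3$, and error $C(n+1)2^{-n}$ with
$C(n+1)2^{n/2}$ functions if $d=2$. Choose the largest $n$ for which this bound on the
number of functions is at most $k$. If there is no such $n$, then $k\le C$ and $U=0$
suffices.
\QED

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Arellano-Valle, R. B. and Azzalini, A. (2006). On the unification of families of
skew-normal distributions. \emph{Scand. J. Statist.} 33, 561--574.

Arellano-Valle, R. B. and Azzalini, A. (2020). Some properties of the unified skew-normal
distribution. arXiv preprint; published in \emph{Statist. Papers} 63 (2022).

Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order
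cone. \emph{Math. Oper. Res.} 26, 193--205.

Borell, C. (2000). Diffusion equations and geometric inequalities. \emph{Potential Anal.}
12, 49--71.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable
boundaries. \emph{J. Approx. Theory} 10, 227--236.

Durante, D. (2019). Conjugate Bayes for probit regression via unified skew-normal
distributions. \emph{Biometrika} 106, 765--779.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic
localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.

F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In
\emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences
69, 156--163. Springer.

Gao, F. and Wellner, J. A. (2017). Entropy of convex functions on $\R^d$. \emph{Constr.
Approx.} 46, 565--592.

Gonz\'alez-Far\'ias, G., Dom\'inguez-Molina, J. A. and Gupta, A. K. (2004). Additive
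properties of skew normal random vectors. \emph{J. Statist. Plann. Inference} 126,
521--534.

Gorodzha, Y., Hoehner, S. and Kur, G. (2026). Approximating the Euclidean ball by
polytopes: surprising rates in high dimensions. arXiv:2610.34651.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave
density estimation. \emph{Ann. Statist.} 44, 2756--2779. arXiv:1404.2298.

Kwan, M., Sauermann, L. and Zhao, Y. (2022). Extension complexity of low-dimensional
polytopes. \emph{Trans. Amer. Math. Soc.} 375. arXiv:2006.08836.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 885--899.

Litvak, A. E., Rudelson, M. and Tomczak-Jaegermann, N. (2014). On approximation by
projections of polytopes with few facets. \emph{Israel J. Math.} 203. arXiv:1209.6281.

Ludwig, M. (1999). Asymptotic approximation of smooth convex bodies by general polytopes.
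\emph{Mathematika} 46, 103--125.

Mariucci, E., Ray, K. and Szab\'o, B. (2020). A Bayesian nonparametric approach to
log-concave density estimation. \emph{Bernoulli} 26. arXiv:1703.09531.

Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. \emph{Probab. Theory
Related Fields} 190.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math.
(Szeged)} 34, 335--343.

Schuhmacher, D., H\"usler, A. and D\"umbgen, L. (2011). Multivariate log-concave
distributions as a nearly parametric model. \emph{Stat. Risk Model.} 28, 277--295.

Shephard, G. C. and Webster, R. J. (1965). Metrics for sets of convex bodies.
\emph{Mathematika} 12, 73--88.

Tan, L. S. L. and Chen, A. (2023). Variational inference based on a subclass of closed
skew normals. arXiv:2306.02813.

\endgroup
\end{document}
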